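# Preference-Aligned Position Auctions with Stable Slot Distributions: A Tight log log log k Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The position auctions of Chawla, Rezvan and Sauerberg are fair in two senses, however large the number $k$ of slots. Similar users see each ad in the top $j$ slots with similar probability, and differences between equally valued users are aligned with their click preferences. We ask whether the first guarantee can be strengthened to closeness of each ad's slot distribution in total variation while the second is kept. No guarantee independent of $k$ is possible, and we determine the dependence. For fixed $\varepsilon\le 1/2$ and large $k$, the best Lipschitz constant of a preference-aligned mechanism that obtains a $1-\varepsilon$ fraction of the optimal welfare is $\Theta(\varepsilon^{-1}\log\log\log k)$. A truthful mechanism attains this bound, whereas the constant of Generalized Inverse Proportional Allocation grows at least like $\log k$. We also rule out a guarantee independent of $k$ for every truthful mechanism that obtains a constant fraction of the optimal welfare and whose allocation ignores the slot-specific click through rates.

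## 1 Introduction

We study how stable the position of an ad can be made in a sponsored search auction. Individual fairness asks that similar users receive similar distributions over outcomes [8]. Chawla, Rezvan and Sauerberg [5] brought this requirement to auctions with $k$ slots and separable click through rates (CTRs). Their Generalized Inverse Proportional Allocation (IPA) is truthful, approximates the optimal welfare, and has two fairness properties.

The first is *ordered value stability*: users with close effective values see any given ad in the top $j$ slots with close probabilities. The second we call *preference alignment*: if advertisers value two users equally, then each user sees more of the ads that she is relatively more likely to click.

**Fairness on arbitrary sets of slots.** Ordered value stability compares the two distributions of an ad's slot in Kolmogorov distance. It allows an ad to appear in entirely different slots for two nearly identical users, provided that these slots interleave. Total variation distance, the standard choice in [8], excludes this. We call a mechanism *$L$-strongly value stable* if changing all effective values by factors of at most $\lambda$ moves each ad's slot distribution by at most $L\ln\lambda$ in total variation. Our question is whether this stronger property is compatible with preference alignment.

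**The price of having both.** The two properties conflict, though only slightly.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for every $\varepsilon\in(0,1/2]$, every $k\ge k_0(\varepsilon)$ and every number $n\ge k$ of advertisers. Let $L^*$ be the infimum of those $L$ for which some preference-aligned $(1-\varepsilon)$-approximation to social welfare is $L$-strongly value stable. Then*
$$c\,\varepsilon^{-1}\log\log\log k\;\le\;L^*\;\le\;C\,\varepsilon^{-1}\log\log\log k .$$
*The upper bound is attained by a truthful mechanism.*

In comparison, Generalized IPA with parameter $\ell$ has $L=\Omega(\ell\log k)$ (Proposition 2.4).

The three logarithms have separate sources. Welfare constrains an ad's slot number only up to a constant factor, which leaves about $\log k$ scales. Alignment makes the choice of scale monotone in the rival bids, and we show that a monotone choice must behave like a binary search that cannot look ahead. Such a search has about $\log\log k$ steps. Deciding stably when to stop it costs one more logarithm.

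**Truthfulness without alignment.** The allocations in [5] ignore the slot-specific CTRs, so users who scan the page differently are treated alike. This property and truthfulness already force a dependence on $k$. Fix any welfare ratio $\eta>0$ and any $\lambda>1$. For large $k$, every such $\eta$-approximation gives some ad slot distributions that are $\eta/4$ apart for two users at distance at most $\lambda$ (Theorem 4.2).

**Scope.** These results are asymptotic, and the lower bounds apply only to extremely large $k$. They do not cover allocations tuned to one vector of slot CTRs. We do not determine the growth rate in Theorem 4.2, or the best dependence on $\varepsilon$ for small $k$.

**Organization of the paper.** Section 2 sets up the model. Section 3 gives the mechanism, and Section 4 the lower bounds. The longer proofs are in the appendices.

### Related Work

Fair single-slot auctions were designed by Chawla, Ilvento and Jagadeesan [3] and by Chawla and Jagadeesan [4]. From [5] we take the model, the definition of alignment, and the method of building a position auction from nested cumulative allocations. The name "strong value stability" comes from a passage in the arXiv source of [5] that is omitted from the compiled paper. That passage notes, without proof, that Generalized IPA lacks the property. The total variation notion published in [5] is different: it fixes a slot and considers sets of advertisers.

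Epasto et al. [10] give tight smoothness bounds for selecting one option, and Goldberg, Fanti and Shah [11] treat the marginals of a top-$k$ selection. Devic et al. [9] study entrywise stability of rank distributions. Random offsets, which we use to smooth thresholds, are a standard device in Lipschitz algorithms [13].

Our lower bounds are closest to work on the private interior point problem. Hiding an instance along a random path in a tree goes back to Bun et al. [2]. Cohen et al. [6] prove a $\widetilde\Theta(2^{\log^* m})$ bound for private quasi-concave optimization over $m$ points. Lemma 4.3 adapts their doubling argument to total variation and is akin to Kalton's theorem on interlacing graphs [12]; we do not claim it as new. Cohen et al. [7] prove a logarithmic lower bound for online threshold monitoring. They use a different adjacency relation and need a small additive privacy parameter, so we need another stopping argument. Our reduction from monotone rules to stopping rules is what yields a bound far above those of $\log^*$ type.

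## 2 Models and Definitions

There are $n\ge k$ advertisers and $k$ slots. A user is described by per-click values $v_i>0$, ad-specific CTRs $\alpha_i>0$, and slot-specific CTRs $1\ge\beta_1\ge\dots\ge\beta_k\ge0$. The *effective value* of advertiser $i$ is $\hat v_i=\alpha_iv_i$.

A mechanism returns a nonnegative $n\times k$ matrix $M$ with column sums $1$ and row sums at most $1$. Such a matrix is realized by a lottery over assignments. Put $a_i^{(j)}=\sum_{s\le j}M_{is}$.

By Myerson's lemma [14], a mechanism can be made *truthful* exactly when $\sum_j\beta_jM_{ij}$ is nondecreasing in $v_i$. It is *$\beta$-oblivious* if $M$ does not depend on $\beta$. We write $\log$ for the base-2 logarithm and $y^+=\max(y,0)$.

### 2.1 Social Welfare

With $\beta_{k+1}=0$, the welfare is
$$\sum_{i,j}\hat v_i\beta_jM_{ij}=\sum_j(\beta_j-\beta_{j+1})\sum_i\hat v_ia_i^{(j)}.\tag{1}$$
A mechanism is an *$\eta$-approximation* if it obtains at least $\eta$ times the optimal welfare on every input.

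### 2.2 Fairness

**Definition 2.1 (Preference alignment; [5, Definition 4.1]).** Consider any two users $(v,\alpha,\beta)$ and $(v,\alpha',\beta')$ with the same values, and any ordering of the advertisers by weakly decreasing $\alpha_i/\alpha_i'$. A mechanism is *aligned* if $\sum_{i\in S}a_i^{(j)}\ge\sum_{i\in S}a_i'^{(j)}$ for every prefix $S$ of the ordering and every $j$.

**Definition 2.2 (Strong value stability).** Consider two users with the same $\beta$. Their *distance* is $\lambda=\max_i\max(\hat v_i/\hat v_i',\hat v_i'/\hat v_i)$. Their *discrepancy* is
$$\max_{i}\ \max_{S\subseteq[k]}\ \Big|\sum_{j\in S}(M_{ij}-M'_{ij})\Big|.$$
A mechanism is *$L$-strongly value stable* if the discrepancy is always at most $L\ln\lambda$.

The stability function $f_\ell(\lambda)=1-\lambda^{-2\ell}$ of [4, 5] is within a factor $2$ of $\min(1,2\ell\ln\lambda)$. Thus $L$ plays the role of $2\ell$.

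Alignment is a substitutes condition. The alignment claim in part (b) below is [5, Lemma 4.1].

**Lemma 2.3.**

*(a) For an aligned mechanism and fixed $v$, the allocation is independent of $\beta$, and $a_i^{(j)}$ is nonincreasing in $\alpha_{i'}$ for $i'\ne i$.*

*(b) Suppose $M$ depends only on $\hat v$, is invariant under scaling $\hat v$, and each $a_i^{(j)}$ is nonincreasing in $\hat v_{i'}$ for $i'\neq i$. Then the mechanism is aligned and truthful.*

**Proposition 2.4.** *For large $k$ and $n\ge k$, if Generalized IPA with parameter $\ell$ is $L$-strongly value stable, then $L=\Omega(\ell\log k)$.*

Both proofs are in Appendix A.

## 3 Allocation by Nested Reserves

**Theorem 3.1.** *For $0<\varepsilon\le1/9$ and $n\ge k$, the mechanism below is $\beta$-oblivious, truthful, aligned, and a $(1-9\varepsilon)$-approximation. It is $L$-strongly value stable with*
$$L=O\big(\varepsilon^{-1}\log\log\log(k+16)+\varepsilon^{-2}\log(1/\varepsilon)\big).$$

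We divide the page into blocks of geometrically increasing size. Each advertiser is split into one large share and many small ones. A small share receives a boost but may claim only certain blocks.

An advertiser's rank is unstable when many rivals bid just below her. In that case the small shares of those rivals fill most blocks, and only a few remain in which she could enter.

### 3.1 The Mechanism

**Parameters.** Let $D=\lceil\log(3+\log k)\rceil$, $T=2^D$ and $\kappa=\lceil\log D\rceil$. Let $w$ be the least positive integer with
$$R:=e^{\varepsilon2^w}\ge4T(8/\varepsilon)^{w+1},$$
and put $W=2^w$. Then $w=O(\log(D/\varepsilon))$. For $0\le h\le w$ and $j\ge 0$, put
$$\rho_h=(\varepsilon/8)^{h+1}e^{-\varepsilon2^h},\qquad\theta_j=6(1-2^{-j}).$$
Note that $\sum_h\rho_h\le\varepsilon/7$ and $4T/R^2\le\rho_w$.

**The reserve tree.** The internal nodes, called *pools*, are the integers $0\le u<W$. The root is $0$, and the parent of $u>0$ is obtained by deleting its highest binary one. Let $|u|$ be the number of ones in $u$, and let $\mu_u$ be the product of $\rho_h$ over their positions $h$.

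The leaves, called *blocks*, are the integers $b=tW+u$ with $1\le t<T$ and $0\le u<W$. The parent of this block is the pool $u$.

**Offsets.** Let $\nu(t)$ be the exponent of $2$ in $t$. Arrange $1,\dots,T-1$ in the complete binary search tree, so that the subtree of $t$ consists of the integers strictly between $t-2^{\nu(t)}$ and $t+2^{\nu(t)}$. Let $\mathrm{Lt}(t)$ and $\mathrm{Rt}(t)$ be the sets of ancestors of $t$ that are smaller and larger than $t$, respectively. Define
$$\varphi_t=1-\frac{\nu(|\mathrm{Lt}(t)|+1)}{\kappa}\in[0,1],\qquad\psi_t=2+\frac{\nu(|\mathrm{Rt}(t)|+1)}{\kappa}\in[2,3].$$

**Shares.** Every advertiser owns the following shares.

| Node | Weight | Boost |
|---|---|---|
| pool $u$ | $\mu_u$ | $\theta_{\lvert u\rvert}$ |
| block $tW+u$ | $\mu_u(1+t/T)R^{-2}$ | $\theta_{\lvert u\rvert}+2^{-\lvert u\rvert}\varphi_t$ |
| block $tW+u$, one for each $c\in\mathrm{Rt}(t)$ | $\mu_u(1+t/T)R^{t-c-2}$ | $\theta_{\lvert u\rvert}+2^{-\lvert u\rvert}\psi_c$ |

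The shares at the blocks whose parent is $u$ have total weight at most $4T\mu_u/R^2\le\mu_u\rho_w$. Their boosts are at most $\theta_{|u|+1}<6$. Hence the total weight $Z$ of an advertiser satisfies $1<Z\le\prod_{h\le w}(1+\rho_h)\le e^\varepsilon$.

**Positions.** Regard slot $j$ as the interval $(j-1,j]$. Give block $b$ a size $s_b$ proportional to $e^{\varepsilon b}$, with $\sum_bs_b=k/Z$. It occupies $(n_{b-1},n_b]$, where $n_b=\sum_{b'\le b}s_{b'}$. An overflow block, numbered $\infty$, occupies $(k/Z,n]$. We have
$$n_b\le2s_b/\varepsilon,\qquad n_{b+1}=e^\varepsilon n_b+s_W,\qquad s_W\le kR^{-(T-2)}\le\varepsilon.\tag{2}$$

**Algorithm 1 (Nested Reserves).**

1. Put $x_i=\varepsilon^{-1}\ln\hat v_i$. Represent each share of $i$ with weight $m$ and boost $\theta$ by a mass $m/Z$ of points at its node, with scores spread uniformly over $[x_i+\theta,x_i+\theta+1]$.
2. Let the *demand* $d_\omega(y)$ be the mass of points at node $\omega$ with score at least $y$. For $W-1\le b<TW$, define the *slack*
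$$F_\omega(y,b)=\begin{cases}s_\omega\mathbf 1[\omega\le b]-d_\omega(y)&\text{if }\omega\text{ is a block},\\[2pt]\sum_{\omega'\text{ child of }\omega}F_{\omega'}(y,b)^+-d_\omega(y)&\text{if }\omega\text{ is a pool}.\end{cases}$$
3. Let $J_\omega(y)=\min\{b:F_\omega(y,b)>0\}$, with $\min\emptyset=\infty$. Place a point of score $y$ in block $\max_\omega J_\omega(y)$, where $\omega$ ranges over the point's node and all its ancestors.
4. Spread the mass placed in each block uniformly over that block. Let $M_{ij}$ be the mass of advertiser $i$ in $(j-1,j]$.

For each $b$, this is the greedy algorithm under laminar capacity constraints. The slack is continuous and nondecreasing in $y$, and nondecreasing in $b$. It is piecewise linear in $y$ with $\mathrm{poly}(n,1/\varepsilon)$ pieces, so $M$ can be computed with polynomially many real operations.

**Feasibility.** Every advertiser has total mass $1$. The following fact, proved in Appendix B, shows that every slot is exactly filled.

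**Fact 3.2.** *The mass placed in blocks up to $b$ is $n_b$.*

### 3.2 Fairness

Raising $x_{i'}$ raises all demands and lowers all slacks. It can therefore only delay the points of other advertisers. Adding a constant to every $x_i$ changes nothing. By Lemma 2.3(b), the mechanism is aligned and truthful.

Stability rests on the next lemma, proved in Appendix B.

**Lemma 3.3.** *For every pool $u$, the function $J_u$ takes at most*
$$X=30\kappa+2w+3\varepsilon^{-1}\ln(8/\varepsilon)+19$$
*values on any interval of length $2^{-|u|}$.*

*Proof of the stability bound in Theorem 3.1.* Let $\Delta=\varepsilon^{-1}\ln\lambda$, so that $\|x-x'\|_\infty\le\Delta$. We show that the discrepancy is at most $48X\Delta$. We may assume $\Delta\le1/2$.

Fix a share at pool $u$ or at a block whose parent is $u$. Let $P(y)$ be the block assigned under $x$ to a point of score $y$ at this node. The function $P$ is nonincreasing. By monotonicity and translation invariance, the corresponding point under $x'$ goes to a block between $P(y+2\Delta)$ and $P(y-2\Delta)$.

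All the scores involved lie in an interval of length $3$. By Lemma 3.3, and because $J_\omega$ takes at most two values when $\omega$ is a block, $P$ has at most
$$1+3X\sum_{i\le|u|}2^i\le6X2^{|u|}$$
jumps on this interval. A point changes block only if its score is within $2\Delta$ of a jump. So at most a $24X\Delta2^{|u|}$ fraction of the share changes block.

Summing over shares, the mass of an advertiser that changes block is at most
$$24X\Delta(1+\rho_w)\sum_u\mu_u2^{|u|}=24X\Delta(1+\rho_w)\prod_{h<w}(1+2\rho_h)\le48X\Delta .$$
Step 4 does not depend on the input, so this bounds the discrepancy. Thus $L=48X/\varepsilon$ suffices. ∎

### 3.3 Social Welfare

*Proof of the welfare bound in Theorem 3.1.* By (1), it suffices to compare $\sum_i\hat v_ia_i^{(j)}$ with the sum $\mathrm{OPT}_j$ of the $j$ largest effective values.

Take the last block $b$ with $n_b\le j$. By (2) and $Z\le e^\varepsilon$, it exists and satisfies $n_b\ge(1-\varepsilon)e^{-\varepsilon}j$. Let $m_i\le a_i^{(j)}$ be the mass of $i$ in blocks up to $b$.

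Let $y^*=\sup\{y:F_0(y,b)\le0\}$, which is finite by the proof of Fact 3.2, and put $\tau=e^{\varepsilon y^*}$. If $x_i\ge y^*$, the root share of $i$ is placed by block $b$, so $m_i\ge1/Z$. If $x_i\le y^*-7$, then $m_i=0$. Therefore
$$\sum_i\hat v_im_i\ \ge\ \frac1Z\sum_i(\hat v_i-\tau)^++e^{-7\varepsilon}\tau n_b .$$
On the other hand, $\mathrm{OPT}_j\le\sum_i(\hat v_i-\tau)^++\tau j$. The ratio is at least $(1-\varepsilon)e^{-8\varepsilon}\ge1-9\varepsilon$. ∎

## 4 Lower Bounds

**Theorem 4.1.** *Let $0<\eta<1$, $B=\lceil40/\eta\rceil$ and $n\ge k$. Suppose that*
$$K=\left\lfloor\frac{\log\log\log k}{8\log B}\right\rfloor\ge1.$$
*Every aligned $\eta$-approximation has two users with distance at most $\eta^{-2/K}$ and discrepancy at least $\eta/4$. In particular, it can be $L$-strongly value stable only if $L\ge\eta K/(8\ln(1/\eta))$.*

For $\eta=1-\varepsilon\ge1/2$, we have $B\le80$ and $\ln(1/\eta)\le2\varepsilon$. Together with Theorem 3.1, applied with $\varepsilon/9$, this proves Theorem 1.1.

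**Theorem 4.2.** *For every $0<\eta<1$ and $\lambda>1$ there is $k_0$ such that the following holds whenever $n\ge k\ge k_0$. Every truthful $\beta$-oblivious $\eta$-approximation has two users with distance at most $\lambda$ and discrepancy at least $\eta/4$.*

### 4.1 Staircase Profiles

For Theorem 4.1 we fix $v=\mathbf1$ and vary $\alpha$. For Theorem 4.2 we fix $\alpha=\mathbf1$ and vary $v$. In both cases the allocation is independent of $\beta$.

We average the mechanism over all renamings of the advertisers. This preserves welfare and monotonicity, and any discrepancy of the average is matched by the original mechanism at the same distance. So we may assume that advertisers with equal effective values have equal rows.

Fix integers $A\ge2$ and $m$ with $A^m\le k$, and a step $\delta>0$. Advertiser $1$ is the *target* and has effective value $1$. For $g\ge1$, *group* $g$ and *band* $g$ consist, respectively, of the advertisers and of the slots with indices in $(A^{g-1},A^g]$. Band $0$ is slot $1$.

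A nondecreasing tuple $t$ with entries in $\{0,\dots,m\}$ defines a user for whom group $g$ has effective value
$$\exp\big(-\delta\cdot\#\{r:t_r<g\}\big).$$
Let $Y(t)$ be the random band of the target, with $Y(t)=\infty$ if it is not shown.

Two tuples of equal length are *adjacent* if the counts $\#\{r:t_r<g\}$ differ by at most $1$ for every $g$. Equivalently, $t_r\le t'_{r+1}$ and $t'_r\le t_{r+1}$ for all $r$. Adjacent tuples give users at distance at most $e^\delta$.

The first $A^{t_1}$ advertisers are tied, so
$$\Pr[Y(t)<t_1]\le1/A.\tag{3}$$

### 4.2 Aligned Mechanisms

*Proof of Theorem 4.1.* Put
$$A=B,\quad\delta=2\ln(1/\eta)/K,\quad H=2B^{2K+1},\quad Q=2BH,\quad m=Q^H.$$
Then $\log\log\log B^m\le2\log H\le8K\log B$, so $B^m\le k$. We use tuples of length $K$.

Increasing entries of $t$ raises the target's rivals. By Lemma 2.3(a), $Y(t)$ is therefore stochastically nondecreasing in $t$. Moreover,
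$$\Pr[Y(t)\le t_K]\ge\eta/2.\tag{4}$$
By monotonicity, it suffices to check (4) when all entries equal some $g$. Then $A^g$ advertisers have effective value $1$ and the rest have $\eta^2$. Let $\beta$ be the indicator of the first $A^g$ slots. The probability $q$ in (4) satisfies $q+(1-q)\eta^2\ge\eta$, so $q\ge\eta/(1+\eta)$.

**Step 1: a monotone rule is almost a stopping rule.** Choose $z$ uniformly from $\{0,\dots,Q^H-1\}$ and write it with $H$ digits in base $Q$. Let $z_h$ be the number obtained by keeping the first $h$ digits and replacing the others by zero. Put $z_h=z$ for $H\le h\le\infty$.

For a nondecreasing tuple $s$ of positive integers, with $\infty$ allowed, run the mechanism on $t=(z_{s_1},\dots,z_{s_K})$. Define
$$\sigma=\min\{h\le H:Y(t)<z_h\},$$
with $\sigma=\infty$ if there is no such $h$.

Let $h\le H$. We claim that if $s$ and $s'$ have the same entries of size at most $h$, then their values of $\Pr[\sigma\le h]=\Pr[Y<z_h]$ differ by at most $1/Q$.

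For $h=H$ the two values are equal. For $h<H$, condition on $z_h$. Then $z_{h+1}$ equals $y_d=z_h+dQ^{H-h-1}$, with $d$ uniform in $\{0,\dots,Q-1\}$. Every entry of $s$ larger than $h$ gives an entry of $t$ in $[y_d,y_{d+1})$.

Let $\chi(d)$ be the probability of $Y<z_h$ when all those entries of $t$ are set to $y_d$. By monotonicity, the true probability given $z$ lies between $\chi(d+1)$ and $\chi(d)$, for both $s$ and $s'$. Averaging over $d$ leaves an interval of length $(\chi(0)-\chi(Q))/Q\le1/Q$. This proves the claim.

Put $\pi_h(s)=\Pr[\sigma=h]$. Let $\tilde\pi_h(s)$ be the same probability after the entries of $s$ larger than $h$ are replaced by $\infty$. Both vanish unless $1\le h\le H$. Then $\tilde\pi_h(s)$ depends only on the entries of size at most $h$, and the claim gives
$$\sum_h|\pi_h(s)-\tilde\pi_h(s)|\le2H/Q=1/B.\tag{5}$$

**Step 2: a stopping rule cannot anticipate accelerating jumps.** Independently of $z$, draw times $0=\tau_0<\tau_1<\dots<\tau_{2K}$. The increments $\tau_{r+1}-\tau_r$ are independent and geometric on $\{1,2,\dots\}$, with success probabilities $B^{r-2K}$. Call $[\tau_r,\tau_{r+1})$ *phase* $r$. Consider
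$$s^{\rm odd}=(\tau_1,\tau_3,\dots,\tau_{2K-1}),\qquad s^{\rm even}=(\tau_2,\tau_4,\dots,\tau_{2K}).$$
For every $z$, these give adjacent tuples $t$.

Let $s$ be one of the two. Call a phase $r\in[1,2K-1]$ *hidden* if $\tau_r$ is not an entry of $s$. Fix a hidden phase $r$ and condition on $\tau_0,\dots,\tau_{r-1}$. Throughout phases $r-1$ and $r$, the number $\tilde\pi_h(s)$ is then a fixed nonnegative function of $u=h-\tau_{r-1}$.

With $p=B^{r-1-2K}$, time $h$ lies in phase $r-1$ with probability $(1-p)^u$. It lies in phase $r$ with probability
$$\sum_{d=1}^up(1-p)^{d-1}(1-Bp)^{u-d}\le\frac{(1-p)^u}{B-1}.$$
So the expected $\tilde\pi$-mass of phase $r$ is at most $1/(B-1)$ times that of phase $r-1$. Summing over hidden phases and using (5) twice gives
$$\Pr[\sigma\text{ lies in a hidden phase}]\le\frac{1+1/B}{B-1}+\frac1B\le\frac3B.\tag{6}$$

**Step 3: comparing the two users.** Use $s^{\rm odd}$ first. We have $\mathbb E\tau_{2K}\le2B^{2K}=H/B$. So, except with probability $2/B$, both $\tau_{2K-1}<H$ and $\tau_{2K}\ge\tau_{2K-1}+2$ hold.

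Given such times, $\sigma<\tau_{2K}$ holds whenever $Y\le t_K$ and digit $\tau_{2K-1}+1$ of $z$ is nonzero. By (4), this has probability at least $\eta/2-1/Q$. By (3), $\Pr[\sigma<\tau_1]\le1/B$. Hence $\sigma$ lies in one of the phases $1,\dots,2K-1$ with probability at least $\eta/2-4/B$. The even ones are hidden, so by (6) it lies in an odd phase with probability at least $\eta/2-7/B$.

Under $s^{\rm even}$ the odd phases are hidden, and their probability is at most $3/B$. The difference is at least $\eta/2-10/B\ge\eta/4$.

Some fixed choice of $z$ and the times achieves this difference. For that choice, "$\sigma$ lies in an odd phase" says that the target lies in a fixed set of slots. The two users have distance at most $e^\delta=\eta^{-2/K}$. ∎

### 4.3 Truthful Mechanisms

Without alignment, (4) is no longer available. Truthfulness still forces the target to appear, with constant probability, before any large drop in the staircase. The proof of Theorem 4.2 in Appendix C applies the following lemma twice: once to the choice of drop, and once to the bands before the drops begin.

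**Lemma 4.3 (cf. [6, 12]).** *For every $p\ge1$ and $\xi>0$ there is $m(p,\xi)$ with the following property. Let $V$ be a finite set of at least $m(p,\xi)$ integers. Assign to each strictly increasing $p$-tuple $t$ from $V$ a random variable $Y(t)\in\mathbb Z\cup\{\infty\}$, so that adjacent tuples give distributions within total variation distance $\gamma$. Then some $t$ satisfies $\Pr[t_1\le Y(t)\le t_p]\le\gamma+\xi$.*

## References

1. G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. A*, 1946.
2. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
3. S. Chawla, C. Ilvento, M. Jagadeesan. Multi-category fairness in sponsored search auctions. arXiv:1906.08732.
4. S. Chawla, M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. ITCS 2022.
5. S. Chawla, R. Rezvan, N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. FORC 2022; arXiv:2204.04136.
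6. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. arXiv:2211.06387.
7. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.
8. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
9. S. Devic, A. Korolova, D. Kempe, V. Sharan. Stability and multigroup fairness in ranking with uncertain predictions. ICML 2024.
10. A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450.
11. A. Goldberg, G. Fanti, N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069.
12. N. J. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quart. J. Math.*, 2007.
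13. S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS 2023.
14. R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

## A Deferred Proofs from Section 2

*Proof of Lemma 2.3.* (a) If $\alpha=\alpha'$, every ordering is allowed and the two users can be exchanged. This gives independence of $\beta$.

Now suppose $\alpha$ exceeds $\alpha'$ only in coordinate $i'$. Put $i'$ first and $i$ last, and take the prefix consisting of everyone but $i$. The cumulative allocations of each user sum to $j$, so $a_i^{(j)}\le a_i'^{(j)}$.

(b) Given a prefix $S$, rescale $\alpha'$ so that $\alpha\ge\alpha'$ on $S$ and $\alpha\le\alpha'$ outside $S$. Pass from $\alpha'$ to $\alpha$ in two stages. Lowering the coordinates outside $S$ weakly raises every allocation in $S$. Raising those inside $S$ weakly lowers every allocation outside $S$, and so weakly raises the total on $S$.

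Likewise, raising $v_i$ weakly raises each $a_i^{(j)}$. This gives truthfulness. ∎

*Proof of Proposition 2.4.* Generalized IPA sets $a_i^{(j)}=(1-t\hat v_i^{-\ell})^+$, with $t$ chosen so that these numbers sum to $j$ [5, Section 5]. An advertiser with $\hat v=1$ therefore receives slot
$$\Big\lceil\sum_i(1-t\hat v_i^{-\ell})^+\Big\rceil,$$
where $t$ is uniform in $[0,1]$. She is not shown if this exceeds $k$.

Take such an advertiser together with groups $r=1,\dots,2K$ of sizes $K\cdot100^r$. Here $K=\Theta(\log k)$ is chosen so that there are at most $k$ advertisers so far. For a parity $p$, give group $r$ the value with $\hat v^\ell=e^{-r_p/(2K)}$, where $r_p$ is the least integer $\ge r$ of parity $p$. Give everyone else $\hat v^\ell=e^{-2}$. The two parities give users at distance $e^{1/(2K\ell)}$.

Write $t=e^{-U/(2K)}$, so that $U$ is exponential with mean $2K$. Suppose that $1\le r\le2K-2$ has parity $p$ and that $U\in[r+0.1,r+2]$. Then exactly the groups up to $r$ contribute, and the slot lies in $I_r=[100^r/40,\;2\cdot100^r]$.

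These intervals are disjoint. As $K\to\infty$, the probability of the union of these events tends to $0.95(1-1/e)>0.6$, for either parity. So for large $K$ the union of the even intervals witnesses discrepancy at least $0.2$. Hence $L\ge0.4K\ell$. ∎

## B Deferred Proofs from Section 3

Let $N(y)=Z^{-1}\sum_i\big|[x_i,x_i+1]\cap[y,\infty)\big|$. The shares with weight $m$ and boost $\theta$ contribute $mN(y-\theta)$ to the demand at their node.

Let $C_\omega(b)$ be the total size of the blocks up to $b$ in the subtree of $\omega$. By induction, $F_\omega(y,b)\le C_\omega(b)-d_\omega(y)$, and $F_\omega(y,b)=C_\omega(b)$ for large $y$.

### B.1 Feasibility

*Proof of Fact 3.2.* Fix $b$ and omit it from the notation. A point of score $y$ *passes* $\omega$ if $F_\omega(y)>0$. Consider the points in the subtree of $\omega$ that have score at least $y$ and pass every node from their own up to $\omega$. We claim that their mass is $C_\omega-F_\omega(y)^+$.

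Ignore the test at $\omega$ for the moment. By induction on the tree, the mass is then $C_\omega-F_\omega(y)$. If $F_\omega(y)>0$, all of it passes $\omega$. If $C_\omega=0$, none does. Otherwise there is a largest $y'\ge y$ with $F_\omega(y')=0$, and the mass that passes is $C_\omega-F_\omega(y')=C_\omega$. This proves the claim.

At the root, $F_0(y)\le n_b-N(y)=n_b-n/Z\le0$ for all small $y$. The total mass that passes is therefore $C_0=n_b$.

The overflow block receives the remaining mass $n-k/Z$, which is its length. Thus $M$ has column sums $1$ and row sums at most $1$, and is realized by a lottery [1]. ∎

### B.2 Fairness

*Proof of Lemma 3.3.* Suppose $J_u(y)=b<\infty$. We use two observations.

**(A)** *The block $b$ lies below $u$, every node $\omega$ on the path from $u$ to $b$ has $d_\omega(y)<n_b$, and $d_b(y)<s_b$.* Indeed, $F_u(y,\cdot)$ strictly increases from $b-1$ to $b$. So $F_\omega(y,\cdot)^+$ strictly increases at every node of this path, and $F_\omega(y,b)>0$.

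**(B)** *For every block $b'<b$ below $u$, the demands at $y$ along the path from $u$ to $b'$, endpoints included, sum to at least $s_{b'}$.* Otherwise $F_u(y,b')>0$.

Put $j=|u|$ and rescale the score by $y=2^{-j}z$. The interval in the lemma becomes some $[z_0,z_0+1]$. Let $G(z)=d_u(y)=\mu_uN(2^{-j}z-\theta_j)$, a nonincreasing function. Since $\theta_{j+1}-\theta_j=3\cdot2^{-j}$, a child pool $u+2^h$ has demand $\rho_hG(z-3)$.

**Case 1: $b$ is not a child of $u$.** Write
$$b=tW+u+2^{h_1}+\dots+2^{h_p},\qquad h=h_1<\dots<h_p<w.$$
Put $h_{p+1}=w$ and $b'=b-2^h$. The $i$th pool below $u$ on the way to $b$ has demand
$$A_i=\mu_u\rho_{h_1}\cdots\rho_{h_i}N(y-\theta_{j+i})<n_b .$$
The $i$th node below $u$ on the way to $b'$ has demand at most $A_i\rho_{h_{i+1}}/\rho_h$. For $i<p$ this is an equality. For $i=p$ the node is the block $b'$, and the bound follows from the bounds on its weight and boosts in Section 3.1.

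By (2), these demands sum to at most
$$n_b\cdot\frac{2\rho_{h+1}}{\rho_h}\le\frac{2s_b}{\varepsilon}\cdot\frac\varepsilon4e^{-\varepsilon2^h}=\frac{s_{b'}}2 .$$
So (B) gives $G(z)\ge s_{b'}/2$, while (A) gives $\rho_hG(z-3)<2s_b/\varepsilon$. Since $G(z)\le G(z_0)\le G(z-3)$,
$$\tfrac12\varepsilon\rho_hG(z_0)<s_b\le2e^{\varepsilon2^h}G(z_0).$$
For each $h$, this confines $b$ to a fixed interval of length at most $2^{h+1}+(h+2)\varepsilon^{-1}\ln(8/\varepsilon)$. Also $b\equiv u+2^h\pmod{2^{h+1}}$. Summing over $h<w$, Case 1 contributes at most $2w+3\varepsilon^{-1}\ln(8/\varepsilon)$ values.

**Case 2: $b=tW+u$.** Say that $t$ is *selected at $z$*. Write $s_{tW+u}=s^*R^t$ and $g(z)=\log_R(G(z)/s^*)$, allowing $-\infty$. Then
$$\frac{d_b(y)}{s_b}=\Big(1+\frac tT\Big)\Big(R^{g(z-\varphi_t)-t-2}+\Sigma_t\Big),\qquad\Sigma_t=\sum_{c\in\mathrm{Rt}(t)}R^{g(z-\psi_c)-c-2}.$$
By (A), this ratio is less than $1$. Hence
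$$g(z-\varphi_t)<t+2,\qquad g(z-\psi_c)<c+2\quad(c\in\mathrm{Rt}(t)).\tag{7}$$
It also follows that $(1+t'/T)\Sigma_t\le1-1/(2T)$ for every $t'<t$.

Apply (B) to the block $aW+u$, where $a\in\mathrm{Lt}(t)$. Since $\mathrm{Rt}(a)\subseteq\mathrm{Rt}(t)$, we get
$$\frac1{2T}\le R^{g(z)-a}+2R^{g(z-\varphi_a)-a-2}\le2R^{g(z-\varphi_a)-a}.$$
If $t$ is even, apply (B) also to the block $(t-1)W+u$. Here $\mathrm{Rt}(t-1)=\mathrm{Rt}(t)\cup\{t\}$, and $\psi_t\ge\varphi_{t-1}$. So
$$\frac1{2T}\le R^{g(z)-t+1}+2R^{g(z-\varphi_{t-1})-t-1}+2R^{g(z-\psi_t)-t-2}\le2R^{g(z-\psi_t)-t+1}.$$
As $R\ge4T$, we conclude that
$$g(z-\varphi_a)\ge a-1\quad(a\in\mathrm{Lt}(t)),\qquad g(z-\psi_t)\ge t-2\quad(t\text{ even}).\tag{8}$$

*The selected nodes lie on three paths.* Let $\zeta$ be $g(z_0-1)$, truncated to $[0,T]$. Put $a=t-2^{\nu(t)}$, which is $0$ or belongs to $\mathrm{Lt}(t)$. Put $c=t+2^{\nu(t)}$, which is $T$ or belongs to $\mathrm{Rt}(t)$.

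Every $\varphi$-offset satisfies $z-\varphi\ge z_0-1$, and every $\psi$-offset satisfies $z-\psi\le z_0-1$. So (7) and (8) give $a-1\le\zeta\le c+2$. The leaves in the search subtree of $t$ are the odd integers from $a+1$ to $c-1$, and one of them lies in $[\zeta-3,\zeta+2]$. That interval contains at most three odd integers.

*Each path contains few selected nodes.* Fix the path to a leaf $o$. Discard its last two nodes, so that the remaining ones are multiples of $4$. Reading from the root, let those smaller than $o$ be $a_1<a_2<\cdots$, and those larger be $c_1>c_2>\cdots$. Then
$$\varphi_{a_e}=1-\nu(e)/\kappa,\qquad\psi_{c_e}=2+\nu(e)/\kappa.$$

Let $e<f<e'$. If $a_e$ and $a_{e'}$ are selected at $z_e$ and $z_{e'}$, then (7) and (8) give
$$g(z_e-\varphi_{a_e})<a_e+2<a_f-1\le g(z_{e'}-\varphi_{a_f}).$$
If instead $c_e$ and $c_{e'}$ are selected at $z_e$ and $z_{e'}$, they give
$$g(z_{e'}-\psi_{c_f})<c_f+2\le c_e-2\le g(z_e-\psi_{c_e}).$$
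Since $g$ is nonincreasing, in both cases
$$\nu(f)-\nu(e)\le\kappa\,|z_e-z_{e'}|.\tag{9}$$

Consider one of the two sequences, with selected indices $e_1<\dots<e_p$, where $p\ge3$. The scores $z_{e_i}$ are monotone in $i$, because $J_u$ is monotone. For $i\le p-2$, put
$$m_i=\max_{e_i<f<e_{i+2}}\big(\nu(f)-\nu(e_i)\big)^+.$$
By (9), $\sum_im_i\le2\kappa$. Moreover,
$$2m_i-\big(\nu(e_{i+1})-\nu(e_i)\big)\ge1.$$
This is immediate if the two valuations differ. If they agree, some integer between $e_i$ and $e_{i+1}$ has a larger valuation, so $m_i\ge1$. Summing over $i$ and using $0\le\nu(e)\le\kappa$ gives $p-2\le5\kappa$.

Case 2 therefore contributes at most $3\big(2(5\kappa+2)+2\big)=30\kappa+18$ values. The value $\infty$ adds one more. ∎

## C Deferred Proofs from Section 4

*Proof of Lemma 4.3.* We may relabel $V$ as $\{1,\dots,|V|\}$, replacing $Y$ by the number of elements of $V$ that are at most $Y$. This can only enlarge the event in question. The statement for a length $p'\geq p$ implies the statement for $p$, by ignoring the extra entries. So it suffices to treat powers of two.

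For $p=1$, all tuples are adjacent. Some $t$ has $\Pr[Y(1)=t]\le1/|V|$, and then $\Pr[Y(t)=t]\le\gamma+1/|V|$.

To pass from $p$ to $2p$, put $m'=m(p,\xi/2)$. Take the complete $\lceil2/\xi\rceil$-ary tree of depth $m'+1$, and identify $V$ (or a subset of it) with the entry and exit times of a depth-first traversal. Choose a uniformly random root-to-leaf path $\omega_0,\dots,\omega_{m'+1}$.

Map a $p$-tuple $t$ from $[m']$ to the $2p$ entry and exit times of $\omega_{t_1},\dots,\omega_{t_p}$. For each path, this map preserves adjacency. Apply $Y$ to the image, and let $Y'(t)$ be the largest $d$ such that the result lies between the entry and exit times of $\omega_d$, or $0$ if there is none. Then $Y'$ satisfies the hypothesis with the same $\gamma$.

If $Y$ lies between the extreme entries of its input, then $Y'(t)\ge t_1$. Also $\Pr[Y'(t)>t_p]\le\xi/2$, because the input does not reveal which child of $\omega_{t_p}$ the path takes. Choose $t$ by the inductive hypothesis for $Y'$. Averaged over paths, $Y$ lies between the extreme entries of its input with probability at most $\gamma+\xi$. Some path achieves this bound. ∎

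*Proof of Theorem 4.2.* Put $\delta=\ln\lambda$ and $\xi=\eta/16$. Choose $K\ge2$ with $e^{-\delta K}\le\eta/8$. Let
$$C=m(K-1,\xi),\qquad P=CK,\qquad A=\lceil8e^{\delta P}/\eta\rceil.$$
Take $m$ large enough for the Ramsey argument below, and put $k_0=A^m$. We use tuples of length $P$. Let $\gamma$ be the largest discrepancy between the users given by two adjacent tuples.

**A large drop bounds the target's band.** If $K$ entries of $t$ equal $g\ge1$, then
$$\Pr[Y(t)\le g]\ge3\eta/4.\tag{10}$$
To see this, let $\beta$ be the indicator of the first $A^g$ slots, and lower the target's value to that of group $g$. By truthfulness, this cannot increase its probability of appearing in those slots. Call the new probability $q$. By symmetry, each member of group $g$ also has probability $q$.

In units of the value of group $g$, the optimal welfare is at least $A^g$. The mechanism obtains at most
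$$A^{g-1}e^{\delta P}+qA^g+A^ge^{-\delta K}\le(q+\eta/4)A^g.$$
This proves (10).

**First application of Lemma 4.3.** Let $u$ be a strictly increasing $P$-tuple from $[m]$. Split it into $C$ cells of $K$ consecutive entries.

For a strictly increasing $(K-1)$-tuple $s$ from $[C]$, form $t(u,s)$ as follows. In cell $e$, set the last $1+\#\{r:s_r\le e\}$ entries equal to the cell's last entry $u_{eK}$. Cells before $s_1$ are unchanged, and cell $s_{K-1}$ collapses completely. Changing either $u$ or $s$ to an adjacent tuple will be used only in the following two ways, both of which give adjacent tuples $t$: changing $s$ with $u$ fixed, and changing $u$ within the unchanged cells with $s$ fixed.

Let $E$ be the least $e$ with $Y(t(u,s))\le u_{eK}$, or $\infty$ if there is none. By (10), $\Pr[E\le s_{K-1}]\ge3\eta/4$. For fixed $u$, Lemma 4.3 applies to the map $s\mapsto E$. It gives a tuple $s=s(u)$ with
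$$\Pr[E<s_1]\ge3\eta/4-\gamma-\xi.$$
If $s_1=1$, then $\gamma\ge3\eta/4-\xi$ and we are done. Otherwise put $p=(s_1-1)K$. By (3),
$$\Pr[u_1\le Y(t(u,s))\le u_p]\ge3\eta/4-\gamma-\xi-\eta/8.\tag{11}$$

**Second application.** Colour each $u$ by $s(u)$. The number of colours does not depend on $m$. By Ramsey's theorem, for large $m$ there is a subset of $[m]$ of size $P+\max_{p\le P}m(p,\xi)$ whose $P$-tuples all have the same colour $s$.

Fix the last $P-p$ entries of $u$ to be the largest elements of this subset, and let the first $p$ entries range over its remaining elements. These entries are unchanged in $t(u,s)$. By Lemma 4.3, some choice makes the probability in (11) at most $\gamma+\xi$. Therefore
$$2\gamma\ge3\eta/4-\eta/8-2\xi=\eta/2,$$
so $\gamma\ge\eta/4$. ∎
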